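\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hA}{\hat{A}}

\title{A Short Proof of the Regret Bound\\
for Contextual Bandits with Context Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent exploration networks (REN) recommend items whose embeddings are known
only up to a Gaussian error. Their main guarantee is a regret bound of order
$\sqrt{Td\ln^3(KT\ln(T)/\delta)}$ for an elimination algorithm called SupREN.
Its published proof depends on a chain of lemmas from two earlier papers. We
give a short proof that imports no bandit result. Each elimination level gets
its own copy of the rewards, one scalar tail bound controls all the randomness,
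and each round is charged to the width of the recommended item. The proof
lowers the constant from $92$ to $56$ and needs no rescaling of $\delta$. Two
examples show that the bound fails if its implicit conditions on the embeddings
or on the noise are dropped.
\end{abstract}

\section{Introduction}
A recommender system must explore in order to earn long-term rewards, and it
often has to do so with imprecise item embeddings. \citet{wang2022} call this
\emph{context uncertainty}. They add an uncertainty bonus to a linear upper
confidence bound. Their Theorem~1 states that the resulting algorithm, SupREN,
retains the regret rate that SupLinUCB \citep{chu2011} has with exact contexts.

How much work does this theorem require? Its published proof has five lemmas.
It calls on Lemmas 15 and 16 of \citet{auer2002} and Lemmas 3 and 6 of
\citet{chu2011}, and through them on a conditional independence lemma. It also
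bounds the norm of a Gaussian vector, derives an implicit inequality for the
size of each elimination level, and sums the regret level by level. Finally it
replaces $\delta$ by a smaller value, which alters the parameters of the
algorithm being analyzed.

The real obstacle is that each level learns from adaptively selected data. We
deal with it by changing how the rewards are sampled, after which a few
elementary inequalities finish the proof. This paper makes three contributions:
\begin{enumerate}
\item We replace conditional independence on random sets of rounds by ordinary
independence of reward tables, one table per level.
\item We prove the regret bound with one union bound and one sum over rounds.
The proof has no vector concentration, no bound on the size of a level, and no
rescaling of $\delta$.
\item We state the conditions that the original proof uses implicitly, and show
that the theorem is false without the one on the embeddings or the one on the
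noise.
\end{enumerate}

\section{Related Work}
\textbf{Elimination in Contextual Bandits.}
The level structure is due to \citet{auer2002}. So are the insight that a level
selects its data without looking at its own rewards (his Lemma~14) and the
survival argument that we reprove in Lemma~\ref{lem:width} (his Lemma~15).
\citet{chu2011} combine the levels with ridge regression, and
\citet{takemura2021} and \citet{hu2026} treat misspecified rewards. The
accounting closest to ours is that of \citet{li2019}, who charge regret to the
widths of the chosen actions. They bound the expected regret of a modified
algorithm with sharper logarithmic factors, using tail integration and Auer's
independence argument. In contrast, we leave SupREN unchanged and obtain a
pathwise inequality on a single event of high probability.

\medskip\noindent\textbf{Uncertain Contexts.}
The idea of regressing on mean contexts and treating the remainder as noise is
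taken from \citet{kirschner2019}. Their bound is $\widetilde O(d\sqrt T)$,
against a comparator that does not see the hidden contexts. Combining their
reduction with SupLinUCB would require the whole SupLinUCB analysis, and
further arguments for SupREN's bonus and for a comparator that does see the
contexts. Our proof handles both directly.

\medskip\noindent\textbf{Standard Tools.}
Sampling rewards in advance is a familiar device
\citep[Section~4.6]{lattimore2020}; here the tables are indexed by level. The
exact split of a squared ridge width into a noise part and a bias part appears
in \citet{vakili2021}; here it pays for the union bound over levels. The
determinant argument is that of \citet{dani2008} and \citet{abbasi2011}. We
prove each of these in the form we need.

\section{Recurrent Exploration Networks}
This section fixes the notation and recalls the algorithm.

\subsection{Notation}
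There are $T$ rounds and $K$ items. In round $t$, item $k$ has a hidden context
$x^*_{t,k}\in\mathbb R^d$ and a reward $r_{t,k}$. The learner sees the mean
$\mu_{t,k}$ and the vector of standard deviations $\sigma_{t,k}$ of every
context. It recommends an item $k_t$ and observes $r_{t,k_t}$. With $\theta^*$
the unknown user vector and $k_t^*$ the maximizer of
${x^*_{t,k}}^{\!\top}\theta^*$, the regret is
\[
B(T)=\sum_{t=1}^T\bigl(r_{t,k_t^*}-r_{t,k_t}\bigr).
\]
Ties between maximizers are broken by index. We write
$m_{t,k}=\mu_{t,k}^\top\theta^*$ and $\Delta_t=\max_k m_{t,k}-m_{t,k_t}$. For
$\delta\in(0,1)$, let
\[
\ell=\ln\frac{2TK}{\delta},\quad
\alpha=\sqrt{\frac{\ell}{2}},\quad
\beta=4\sqrt d+2\sqrt{\ln\frac{TK}{\delta}},\quad
L=1+\ln\frac{2TK(2\ln T+2)}{\delta}.
\]
A random variable $X$ is \emph{$\rho$-sub-Gaussian} if
$\E e^{\lambda X}\le e^{\lambda^2\rho^2/2}$ for all real $\lambda$.

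\subsection{BaseREN and SupREN}
\textbf{BaseREN.} Each level $s$ keeps an initially empty list of stored pairs
$(\tau,k_\tau)$. At the start of round $t$, let $D$ have one row
$\mu_{\tau,k_\tau}^\top$ for each pair in this list, let $y$ be the vector of
their rewards, and let $A=I_d+D^\top D$. Define
\begin{align*}
q_{t,k}&=\sqrt{\mu_{t,k}^\top A^{-1}\mu_{t,k}}, &
\hr_{t,k}&=\mu_{t,k}^\top A^{-1}D^\top y,\\
w_{t,k}&=(\alpha+1)q_{t,k}+\beta\|\sigma_{t,k}\|_\infty, &
U_{t,k}&=\hr_{t,k}+w_{t,k}.
\end{align*}
These are defined for all $t,k,s$, and we add a superscript $(s)$ when needed.
The ridge estimate $\hr_{t,k}$ is the one that \citet{wang2022} analyze; their
implementation approximates it with a recurrent network.

\medskip\noindent\textbf{SupREN.} Round $t$ enters level $1$ with the candidate
set $\hA_1=[K]$. Level $s$ takes the first branch that applies:
\begin{itemize}
\item \emph{Exploit.} If $w_{t,k}\le1/\sqrt T$ for all $k\in\hA_s$, recommend
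the candidate with the largest $U_{t,k}$.
\item \emph{Filter.} If $w_{t,k}\le2^{-s}$ for all $k\in\hA_s$, pass the round
to level $s+1$ with
\[
\hA_{s+1}=\Bigl\{k\in\hA_s:\ U_{t,k}\ge\max_{j\in\hA_s}U_{t,j}-2^{1-s}\Bigr\}.
\]
\item \emph{Store.} Recommend a candidate $k_t$ with $w_{t,k_t}>2^{-s}$, and
store $(t,k_t)$ at level $s$.
\end{itemize}
The last choice may follow any fixed rule based on the candidates and their
widths. Let $S=1+\lfloor\ln T\rfloor$. Since $2^{-S}\le1/\sqrt T$, level $S$
never filters, so every round stops at some level in $[S]$. We write $w_t$ for
the width of $k_t$ at that level.

\section{Theoretical Analysis}
We state the model, then a confidence bound, and then the regret bound. All
proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] The vectors $\theta^*,\mu_{t,k},\sigma_{t,k}$ are fixed before the
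run, with $\|\theta^*\|\le1$, $\|\mu_{t,k}\|\le1$ and
$\|\sigma_{t,k}\|_\infty\le1/\sqrt t$.
\item[(b)] The outcomes $Z_t=(x^*_{t,k},r_{t,k})_{k\in[K]}$ are independent
across rounds, and
$x^*_{t,k}\sim\mathcal N(\mu_{t,k},\operatorname{diag}(\sigma_{t,k}^2))$.
\item[(c)] The noise $r_{t,k}-m_{t,k}$ is $\frac12$-sub-Gaussian. So is
$\xi_{t,k}=r_{t,k}-{x^*_{t,k}}^{\!\top}\theta^*$, conditionally on the contexts
of round $t$.
\end{enumerate}
\end{assumption}

\noindent\textbf{Stated versus Implicit Conditions.}
\citet{wang2022} state the Gaussian model, the linear mean reward and
$\|\theta^*\|\le1$ in their Assumption~1, and the decay of $\sigma_{t,k}$ in
their Lemma~4. The other conditions enter through the lemmas they import and
their use of the Azuma--Hoeffding inequality. These need features of norm at
most one that are fixed in advance, and independent rewards in an interval of
length one. By Hoeffding's lemma, such rewards satisfy both parts of~(c). We
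use the weaker condition~(c) because bounded rewards would force the Gaussian
variable ${x^*_{t,k}}^{\!\top}\theta^*$ to be constant.

Condition (a) allows any sequence of embeddings, but not retraining them on the
feedback of the same run, as the practical REN does.
Appendix~\ref{app:examples} shows that the theorem is false if arbitrary
retraining is allowed, and also if the first part of (c) is dropped.

\subsection{Confidence Bound for Mean Rewards}
Draw $S$ independent copies of the whole sequence $(Z_t)_{t\in[T]}$, and call
them \emph{tables} $1,\dots,S$. When round $t$ stops at level $s$, let its
outcome be entry $t$ of table $s$.

\begin{lemma}[\textbf{One Table per Level}]\label{lem:tables}
This construction preserves the joint law of the outcomes and the
recommendations. The list of pairs stored at level $s$ is a function of tables
$1,\dots,s-1$.
\end{lemma}

Each level therefore solves a regression problem whose design is independent of
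its noise. We compare its estimates with $m_{t,k}$, so the hidden contexts
matter only through scalar Gaussian variables.

\begin{lemma}[\textbf{Confidence Bound}]\label{lem:conf}
With probability at least $1-\delta$, both of the following hold:
\begin{align}
|\hr^{(s)}_{t,k}-m_{t,k}|&\le(\alpha+1)\,q^{(s)}_{t,k}
\qquad\text{for all }t\in[T],\ k\in[K],\ s\in[S],\label{eq:conf}\\
B(T)&\le\sum_{t=1}^T\Delta_t+10(\alpha+1)\sqrt T.\label{eq:noise}
\end{align}
\end{lemma}

\subsection{Regret Bound}
The rest of the argument is deterministic.

\begin{lemma}\label{lem:width}
If \eqref{eq:conf} holds, then $\Delta_t\le8w_t$ in every round.
\end{lemma}

This inequality does not mention the level, so there is no need to count the
rounds that stop at each one. Summing it over $t$ gives the theorem.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, SupREN with
$\alpha=\sqrt{\frac12\ln\frac{2TK}{\delta}}$ satisfies, with probability at
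least $1-\delta$,
\[
B(T)\le56\Bigl(1+\ln\frac{2TK(2\ln T+2)}{\delta}\Bigr)^{3/2}\sqrt{Td}.
\]
\end{theorem}

In particular $B(T)\le2\sqrt T+92L^{3/2}\sqrt{Td}$, which is Theorem~1 of
\citet{wang2022}.

\section{Conclusion}
The regret bound for SupREN follows from independent reward tables, a scalar
tail bound, and a sum of widths. The proof also shows that the uncertainty
bonus is not needed for the confidence bound \eqref{eq:conf}. It is harmless
because it is nonnegative and sums to at most $2\beta\sqrt T$. A natural next
question is which restricted ways of retraining the embeddings preserve the
bound.

\appendix
\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Confidence Bound for Mean Rewards}

\begin{proof}[Proof of Lemma~\ref{lem:tables}]
The level at which round $t$ stops is determined by the table entries of
earlier rounds. Given those entries, entry $t$ of every table has the law of
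$Z_t$. Hence the outcomes served are independent and have the correct laws, and
the recommendations are functions of them.

Call the rounds that reach level $s$, together with their candidate sets, the
\emph{input} of level $s$. Go through this input in time order. The branch
taken and the item stored depend only on the candidates and their widths, and
the widths depend only on the pairs already stored at this level. So the input
alone determines the stored list. The input and table $s$ together determine
the estimates at level $s$, and hence the input of level $s+1$. The input of
level $1$ is deterministic. By induction, the input and the list of level $s$
are functions of tables $1,\dots,s-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $\gamma=\sqrt{\alpha^2+2\alpha}$, so that $\gamma^2+1=(\alpha+1)^2$.
Chernoff's bound for a $\rho$-sub-Gaussian variable $X$ gives
\begin{equation}\label{eq:tail}
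\Pr(|X|>2\gamma\rho)\le2e^{-2\gamma^2}=\frac{\delta}{TK}\,e^{-4\alpha}.
\end{equation}
We apply it to $TKS+TK+1\le TK(S+2)$ variables. Since
\[
e^{4\alpha}\ge1+8\alpha^2=1+4\ell\ge3+\ln T\ge S+2,
\]
all of them satisfy $|X|\le2\gamma\rho$ with probability at least $1-\delta$.

\emph{The estimates.} Fix $t,k,s$, and put $u=A^{-1}\mu_{t,k}$ and
$\eta=y-D\theta^*$. From $A=I_d+D^\top D$ we get
\[
\hr_{t,k}-m_{t,k}=(Du)^\top\eta-u^\top\theta^*,
\qquad q_{t,k}^2=u^\top Au=\|Du\|^2+\|u\|^2.
\]
Condition on tables $1,\dots,s-1$. By Lemma~\ref{lem:tables}, this fixes the
stored pairs and hence $Du$. The coordinates of $\eta$ come from distinct
entries of table $s$, so they are independent and $\frac12$-sub-Gaussian. Thus
\eqref{eq:tail} applies to $(Du)^\top\eta$ with $\rho=\|Du\|/2$. Outside its
failure event, Cauchy--Schwarz gives
\[
|\hr_{t,k}-m_{t,k}|\le\gamma\|Du\|+\|u\|
\le\sqrt{\gamma^2+1}\;q_{t,k}=(\alpha+1)q_{t,k}.
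\]

\emph{The contexts.} For each $t,k$, the scalar
$g_{t,k}=(x^*_{t,k}-\mu_{t,k})^\top\theta^*$ is a centered Gaussian of variance
at most $1/t$. So \eqref{eq:tail} applies to it with $\rho=1/\sqrt t$.

\emph{The rewards.} Let $M=\sum_t(\xi_{t,k_t^*}-\xi_{t,k_t})$. Given the
earlier outcomes and the contexts of round $t$, both $k_t^*$ and $k_t$ are
fixed. The $t$-th term is then a difference of two $\frac12$-sub-Gaussian
variables, which is $1$-sub-Gaussian by Cauchy--Schwarz. Taking conditional
expectations successively gives $\E e^{\lambda M}\le e^{\lambda^2T/2}$. So
\eqref{eq:tail} applies to $M$ with $\rho=\sqrt T$.

Finally, $r_{t,k}=m_{t,k}+g_{t,k}+\xi_{t,k}$ and
$\sum_{t\le T}t^{-1/2}\le2\sqrt T$, so
\[
B(T)\le\sum_t\Delta_t+\sum_t\frac{4\gamma}{\sqrt t}+2\gamma\sqrt T
\le\sum_t\Delta_t+10(\alpha+1)\sqrt T.\qedhere
\]
\end{proof}

\subsection{Regret Bound}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
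Fix $t$, write $m_k,U_k$ for $m_{t,k},U_{t,k}$, and let $b$ maximize $m_k$. By
\eqref{eq:conf}, $m_k\le U_k\le m_k+2w_{t,k}$ at every level. We claim that at
every level $s$ that the round reaches,
\[
b\in\hA_s\qquad\text{and}\qquad
m_b-m_k\le8\cdot2^{-s}\ \text{ for all }k\in\hA_s.
\]
This holds for $s=1$ because $|m_k|\le1$. Suppose that it holds at a level $s$
that filters, so all candidates have width at most $2^{-s}$. For $j\in\hA_s$ we
have $U_b\ge m_b\ge m_j\ge U_j-2^{1-s}$, so $b$ survives. Every survivor $k$
satisfies
\[
m_k\ge U_k-2^{1-s}\ge U_b-2^{2-s}\ge m_b-8\cdot2^{-(s+1)},
\]
which proves the claim. If the round is stored at level $s$, then
$\Delta_t\le8\cdot2^{-s}<8w_t$. If it exploits, then
$m_b\le U_b\le U_{k_t}\le m_{k_t}+2w_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $q_t=q^{(s)}_{t,k_t}$ if round $t$ is stored at level $s$, and $q_t=0$ if
it exploits. An exploiting round has $w_t\le1/\sqrt T\le\beta/\sqrt t$. In both
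cases, therefore,
\[
w_t\le(\alpha+1)q_t+\beta/\sqrt t.
\]
Since $\det(A+\mu\mu^\top)=(1+\mu^\top A^{-1}\mu)\det A$, round $t$ multiplies
$\prod_{s\le S}\det A^{(s)}$ by $1+q_t^2$. This product starts at $1$. It never
exceeds $(1+T)^{Sd}$, because all eigenvalues are at most $1+T$. Also
$q_t\le1$, and $z\le2\ln(1+z)$ on $[0,1]$. Hence
\[
\sum_tq_t^2\le2\sum_t\ln(1+q_t^2)\le2Sd\ln(1+T)\le2dL^2,
\]
and $\sum_tq_t\le L\sqrt{2Td}$ by Cauchy--Schwarz. On the event of
Lemma~\ref{lem:conf}, inequality \eqref{eq:noise} and Lemma~\ref{lem:width}
give
\[
B(T)\le8(\alpha+1)L\sqrt{2Td}+\bigl(16\beta+10(\alpha+1)\bigr)\sqrt T.
\]
As $1+\ell\le L$, Cauchy--Schwarz also gives $\alpha+1\le\sqrt{3L/2}$ and
$\beta\le\sqrt d\,(4+2\sqrt\ell)\le\sqrt{20dL}$. Since $L\ge2$, we conclude
that
\[
B(T)\le\bigl(14L^{3/2}+84L^{1/2}\bigr)\sqrt{Td}\le56L^{3/2}\sqrt{Td}.\qedhere
\]
\end{proof}

\section{More Details on the Assumptions}\label{app:examples}
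Nothing in this section is used in the proof of Theorem~\ref{thm}. In both
examples $K=2$, $T$ is large, and $e_i$ denotes a standard basis vector.

\subsection{Embeddings That Depend on the Feedback}
When features may depend on $\theta^*$ and on the history, and the noise is
standard Gaussian, \citet[Theorem~1]{jin2026} proves that the minimax regret is
$\Omega(K^{1/4}\sqrt{dT})$ for $2\le K\le d$ and $T\ge d^2$. For SupREN, a
direct example gives almost linear regret.

Take $\delta=\frac12$ and $\sigma_{t,k}=0$. Let $c=1/(2(\alpha+1))$,
$n=\lceil36/c^2\rceil$, $d=n+1$ and $\theta^*=e_d$. In each round $t\le n$,
both items have embedding $e_t$ and reward $\varepsilon_t/2$, where the
$\varepsilon_t$ are independent uniform signs. Level $1$ stores all these
rounds. It then has $A=\operatorname{diag}(2,\dots,2,1)$ and
$A^{-1}D^\top y=\frac14\sum_{i\le n}\varepsilon_ie_i$. In every later round,
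let the rewards be noiseless and let
\[
\mu_{t,1}=\frac{c}{\sqrt n}\sum_{i\le n}\varepsilon_ie_i,
\qquad\mu_{t,2}=c\,e_d.
\]
The widths at level $1$ are $1/(2\sqrt2)$ and $1/2$, so this level always
filters and never stores again. It discards item $2$, because
$U_{t,1}>c\sqrt n/4\ge3/2$ and $U_{t,2}=1/2$. Hence
$B(T)=c(T-n)=\Theta(T/\sqrt{\ln T})$ with probability one, although
$d=O(\ln T)$.

\subsection{Larger Noise}
The next instance satisfies all of Assumption~\ref{ass} except the first part
of (c). Take $d=2$, $\theta^*=e_2$, $\delta=T^{-4}$ and
$r_{t,k}={x^*_{t,k}}^{\!\top}\theta^*$. In round $1$, both items share one
context drawn from $\mathcal N(e_1,I_2)$, so level $1$ stores a reward
$G\sim\mathcal N(0,1)$. In later rounds, let $\sigma_{t,k}=0$ and
\[
\mu_{t,1}=-\mu_{t,2}=c\,(2e_1-e_2),\qquad c=\frac1{2\sqrt3\,(\alpha+1)}.
\]
Both widths at level $1$ equal $1/2$, so this level always filters, and
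$U_{t,1}-U_{t,2}=2cG$. If $G>\sqrt3(\alpha+1)$, it discards the better item $2$
in every later round, and $B(T)=2c(T-1)=\Theta(T/\sqrt{\ln T})$. Since
$\alpha^2=\frac12\ln(4T^5)$, this event has probability $T^{-15/4+o(1)}$, which
exceeds $\delta$.

Larger noise thus requires larger widths, and the same proof then applies.
Suppose that (c) holds with some $\nu\ge\frac12$ in place of $\frac12$, and
replace $\alpha+1$ by $2\nu(\alpha+1)$ in $w_{t,k}$. In the proof of
Lemma~\ref{lem:conf}, the values of $\rho$ for $(Du)^\top\eta$ and $M$ grow by
the factor $2\nu$. So \eqref{eq:conf} and \eqref{eq:noise} hold with the same
replacement, Lemma~\ref{lem:width} is unchanged, and Theorem~\ref{thm} holds
with its bound multiplied by $2\nu$. In particular, if only the second part of
(c) is assumed, then $r_{t,k}-m_{t,k}=g_{t,k}+\xi_{t,k}$ is
$\frac{\sqrt5}{2}$-sub-Gaussian, and a factor $\sqrt5$ suffices.

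\end{document}
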